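# Local-to-Global Representational Bounds of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian network with at most $m$ parents per node cannot represent a function containing an $(m+1)$-XOR. We determine how much would follow from excluding *every* obstruction of bounded size. The setting has two classes, no hidden nodes, and $n\ge3$ nominal attributes with arbitrarily large finite domains. Suppose that any $k$ examples of a function can be classified correctly with $m<n$ parents per node. For every sufficiently large $k$, the number of parents that the whole function needs in the worst case is $n-\Theta(n/m)$. It is exactly $\lceil n/2\rceil$ for $m=1$, and $n/2+\Theta(\log n)$ for $m=2$. With one parent fewer, the accuracy under a suitable distribution can be forced arbitrarily close to $1/2$. These bounds come from a dichotomy covering all pairs of hierarchical models.

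## 1. Introduction

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph (DAG), with one conditional probability table at each node. In classification, the nodes are attributes $A_1,\dots,A_n$ and a class variable $C$, which here takes the values $\pm1$. An example $x=(x_1,\dots,x_n)$ is assigned to class $c$ when

$$p(c,x)>p(-c,x). \tag{1}$$

In Naive Bayes, the only arcs go from $C$ to each attribute. Augmented Naive Bayes (ANB) adds a DAG on the attributes. Tree Augmented Naive Bayes (TAN) is the case in which each attribute gains at most one parent (Friedman et al., 1997).

Tables grow exponentially with the number of parents, so it matters how many parents a target function needs. A standard way to prove that $m$ parents are too few is to exhibit a few labelled examples, such as an XOR, that no such network classifies correctly. This paper measures the reach of that method. If a function contains no small obstruction of any kind to $m$ parents, how many parents can it still need?

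## 2. Related Work

Zhang and Ling (2002; see also Ling & Zhang, 2002) proved that a function containing an $(m+1)$-XOR needs more than $m$ parents. Containment means that the function becomes parity when $m+1$ attributes are restricted to two values each and the others are fixed. They proposed a converse.

**Conjecture 1** *A nominal function containing no $(m+1)$-XOR is represented by a BN with at most $m$ parents per node.*

As stated, this already fails for a classical reason. Monotone Boolean functions contain no 2-XOR, yet an AND of ORs can need threshold polynomials of unbounded degree (Minsky & Papert, 1969). That example suggests a repair, however. Its restriction $(x_1\vee x_2)\wedge(x_3\vee x_4)$ contains an XOR between the *groups* $\{x_1,x_3\}$ and $\{x_2,x_4\}$. One could hope that a longer list of forbidden patterns gives a converse, perhaps with a moderate increase in $m$.

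Later work describes the decision functions of a fixed network through linear spaces of polynomials (Nakamura et al., 2005; Varando et al., 2015). Varando et al. (2018) relate XORs to Markov properties. For linear threshold functions, the absence of small obstructions is known as asummability (Elgot, 1961), and no fixed level of it implies linear separability (Taylor & Zwicker, 1995). For sums of one-variable functions on a grid, four-point obstructions suffice with two attributes but not with three (Fishburn et al., 1991). These last two results show that one parent may be too few. They do not determine how many parents are needed.

We determine that number for Naive Bayes in Section 3. In Section 4 we give an exact graph-theoretic formula for every $m$ and estimate it. In particular, when $m\le n-2$ and domain sizes are unrestricted, no list of obstructions of bounded size repairs Conjecture 1. The proofs are elementary, except that the accuracy bounds in Section 4 use a covering theorem of Otto (2012). Other borrowed ideas are credited where they are used.

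## 3. The Local-to-Global Bound of Naive Bayes

### 3.1 Local and Global Complexity Measures

Write $[n]=\{1,\dots,n\}$. A *nominal function* is a map $f:X_1\times\dots\times X_n\to\{\pm1\}$, where the domains $X_i$ are finite and nonempty. For $U\subseteq[n]$, let $x_U=(x_i)_{i\in U}$. All networks have exactly the nodes $A_1,\dots,A_n,C$, and $C$ may have parents.

**Definition 1** *The order of a BN is the largest number of parents of a node, with $C$ counted as a parent. The BN fits $f$ on a set $Y$ if (1) holds with $c=f(x)$ for all $x\in Y$. It represents $f$ if it fits $f$ everywhere. The least order of a BN representing $f$ is denoted by $O_b(f)$.*

Breaking ties between positive probabilities in favour of a fixed class would change nothing, since a small change in the table of $C$ removes such ties.

**Definition 2** *A function $f$ is $k$-locally of order $m$ if, for every set $Y$ of at most $k$ examples, some BN of order at most $m$ fits $f$ on $Y$. The graph may depend on $Y$.*

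Such a function passes every test that looks for an obstruction with at most $k$ examples. For $k\ge2^{m+1}$, this includes the XOR test.

**Definition 3** *A model is a collection $\Gamma$ of subsets of $[n]$ whose union is $[n]$. A $\Gamma$-score is a real function $s(x)=\sum_{U\in\Gamma}s_U(x_U)$. It fits $f$ on $Y$ if $f(x)s(x)>0$ on $Y$, and represents $f$ if it fits everywhere. The function $f$ is $k$-locally $\Gamma$ if every set of at most $k$ examples is fitted by some $\Gamma$-score.*

Let $\Delta_r$ be the model of all $r$-element sets. We call $\Delta_1$-scores *additive* and $\Delta_2$-scores *pairwise*. An additive score is a $\Gamma$-score for every model $\Gamma$. For a DAG $D$ on $[n]$, the *family* $F_i$ consists of $i$ and its parents, and $\Gamma(D)=\{F_1,\dots,F_n\}$.

**Definition 4** *For $0<\varepsilon<1/2$, a function $f$ is $\varepsilon$-hard for $\Delta$ if there is a nonempty set $S$ of examples such that no $\Delta$-score fits $f$ on more than $(1/2+\varepsilon)|S|$ members of $S$.*

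We first pass between networks and scores.

**Lemma 1** *(a) If a BN of order at most $m$, where $m\ge1$, fits $f$ on $Y$, then so does a $\Gamma(D)$-score for some DAG $D$ with families of size at most $m$.*

*(b) Suppose that a $\Gamma(D)$-score fits $f$ on $Y$, and that every attribute has a value not occurring in $Y$. Then an ANB with attribute graph $D$ fits $f$ on $Y$.*

**Proof:** (a) Perturb the tables to make them positive while keeping the strict inequalities on $Y$. Only the tables of $C$ and its children contribute to the score $\log\big(p(1,x)/p(-1,x)\big)$.

Fix a topological order of the network. For each child $A_i$ of $C$, let $F_i$ consist of $i$ and its attribute parents. If $C$ has parents, let $A_j$ be the last of them and let $F_j$ index all of them. There is no conflict, since $A_j$ is not a child of $C$. Let the remaining families be singletons. These are the families of the required DAG.

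(b) Let the score be $\sum_i s_i(x_{F_i})$, and give the two classes equal probability. Reserve an unused value of each attribute. For all other values put

$$p(x_i\mid x_{F_i\setminus\{i\}},1)=\eta\, e^{s_i(x_{F_i})},\qquad p(x_i\mid x_{F_i\setminus\{i\}},-1)=\eta .$$

For small $\eta>0$, the remaining probability is positive, and we give it to the reserved value. The log-odds then equal the score on $Y$. $\square$

By part (a), if $f$ is $\varepsilon$-hard for $\Delta_r$, then every BN of order at most $r$ has accuracy at most $1/2+\varepsilon$ under the uniform distribution on $S$.

**Definition 5** *Sets $I,J\subseteq[n]$ are separated in $\Gamma$ if no member of $\Gamma$ meets both. Such sets are necessarily disjoint. For disjoint $I,J$, an $(I,J)$-XOR in $f$ consists of four examples with*

$$f(a,b,z)=f(a',b',z)=1,\qquad f(a,b',z)=f(a',b,z)=-1 .$$

*Here $a,a'$ are assignments to $I$, $b,b'$ are assignments to $J$, and $z$ assigns the other attributes.*

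The next lemma supplies the representations in all our upper bounds. Its second part is the classical representation of Ferrers relations (see Doignon et al., 1984), applied for each $z$.

**Lemma 2** *(a) If $I,J$ are separated in $\Gamma$, no $\Gamma$-score fits an $(I,J)$-XOR.*

*(b) If $I,J$ are disjoint and $f$ contains no $(I,J)$-XOR, then $f$ is represented by a score $g_1(x_{[n]\setminus J})-g_2(x_{[n]\setminus I})$. It is also represented by an ANB of order at most $n-\min(|I|,|J|)$.*

**Proof:** (a) Every term of the score ignores $I$ or ignores $J$. Hence

$$s(a,b,z)+s(a',b',z)=s(a,b',z)+s(a',b,z),$$

and the two sides cannot have opposite signs.

(b) For fixed $z$, the sets $P_z(a)=\{b:f(a,b,z)=1\}$ are nested, since two incomparable sets would give an XOR. Put $g_1(a,z)=|P_z(a)|+1/2$. Let $g_2(b,z)$ be the least size of a set $P_z(a)$ containing $b$. If there is none, let $g_2(b,z)$ exceed every value of $g_1$. By nestedness, $s=g_1-g_2$ represents $f$.

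Now take $p(c,x)\propto e^{c\,s(x)}$, and let $R=[n]\setminus(I\cup J)$. Given $C$ and $x_R$, the groups $x_I$ and $x_J$ are independent. The chain rule in the order $C,R,I,J$ therefore gives an ANB with no arcs between $I$ and $J$. Each node in $R\cup I$ has at most $n-|J|$ parents, and each node in $J$ has at most $n-|I|$. $\square$

### 3.2 The Proof of the Bound for Naive Bayes

We need a standard counting argument.

**Lemma 3** *Let $\mathcal V$ be a linear space of real functions on a finite set $S$, with $\dim\mathcal V\le d$, where $d\ge1$. Let $0<\varepsilon<1/2$ and $|S|\ge\varepsilon^{-4}d$. Then there is a labelling $\sigma:S\to\{\pm1\}$ that no member of $\mathcal V$ fits on more than $(1/2+\varepsilon)|S|$ points.*

**Proof:** Put $\rho=|S|/d$. The sets $\{s>0\}$, $s\in\mathcal V$, have VC dimension at most $d$, so there are at most $(e\rho)^d$ of them (Sauer, 1972). By Hoeffding's inequality, a uniformly random labelling agrees with the labelling defined by a given set on more than $(1/2+\varepsilon)|S|$ points with probability at most $e^{-2\varepsilon^2\rho d}$. Since $\ln(e\rho)<2\sqrt\rho\le2\varepsilon^2\rho$, the union bound is less than one. $\square$

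**Theorem 1** *Let $n\ge3$, $k\ge4$ and $0<\varepsilon<1/2$.*

*(a) If $f$ is $4$-locally of order $1$, then $O_b(f)\le\lceil n/2\rceil$.*

*(b) For every integer $q\ge36n^2(4k)^{2n}\varepsilon^{-8}$, there is a function on $[q]^n$ such that Naive Bayes fits any $k$ of its examples, but which is $\varepsilon$-hard for $\Delta_{\lceil n/2\rceil-1}$.*

In (b) we choose labels freely on a hyperplane, a device also used by Taylor and Zwicker (1995). The exponent $n/2$ is familiar from short dependencies among sparse vectors (Feige, 2008).

**Proof:** (a) By Lemma 1(a), any four examples are fitted by an additive score. Apply both parts of Lemma 2 to two disjoint sets of size $\lfloor n/2\rfloor$.

(b) Let $\phi(x)\in\{0,1\}^{nq}$ indicate the value of each attribute. Additive scores are exactly the linear functions of $\phi(x)$. A *circuit* is a minimal set of examples whose vectors are linearly dependent.

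All the vectors have coordinate sum $n$, so their dependencies are affine. No three distinct vertices of a cube are collinear, so a circuit has at least four members. In a circuit of size $j\le k$, every attribute value that occurs must occur at least twice. Each attribute therefore takes at most $t=\lfloor j/2\rfloor$ values. The number of possible sequences of $j$ values for one attribute is at most

$$\binom qt t^j\le(eq)^t\,t^{\,j-t}\le(eqt)^{j/2}\le(2kq)^{j/2}.$$

Thus there are at most $B^j$ ordered circuits of size $j$, where $B=(2kq)^{n/2}$.

Put $M=\lceil2(2k)^nq^{n/2}\rceil$, so that $M\ge2B$ and $M^2\ge4B^4/q^n$. Choose weights $w_i(a)\in[M]$ and a threshold $\theta\in[nM]$, all uniformly and independently. Define

$$L(x)=\sum_iw_i(x_i)-\theta,\qquad H=\{x:L(x)=0\}.$$

Each example lies in $H$ with probability $1/(nM)$. For a circuit of size $j$ to lie in $H$, the weights must satisfy $j-2$ independent linear equations, and $\theta$ must then take one prescribed value. This has probability at most $M^{2-j}/(nM)$.

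Let $S$ consist of the points of $H$ that belong to no circuit of size at most $k$ contained in $H$. Then

$$\mathbb E|S|\ge\frac1{nM}\Big(q^n-\sum_{j\ge4}B^jM^{2-j}\Big)\ge\frac{q^n-2B^4/M^2}{nM}\ge\frac{q^n}{2nM}.$$

Since $M\le3(2k)^nq^{n/2}$, we can fix an outcome with

$$|S|\ge\frac{q^{n/2}}{6n(2k)^n}\ge\varepsilon^{-4}\,2^nq^{(n-1)/2}.$$

The $\Delta_{\lceil n/2\rceil-1}$-scores form a space of dimension at most $2^nq^{(n-1)/2}$. Take the labelling $\sigma$ of $S$ from Lemma 3. Define $f=\sigma$ on $S$, $f=1$ on $H\setminus S$, and $f=\operatorname{sign}L$ outside $H$. This function is $\varepsilon$-hard.

Finally, let $|Y|\le k$. For $y\in Y\cap S$, the vector $\phi(y)$ is outside the span of the other vectors from $Y\cap H$, since otherwise $y$ would lie in a circuit within $Y\cap H$. So some additive score $e_y$ equals $1$ at $y$ and $0$ on the rest of $Y\cap H$. The additive score

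$$1+\sum_{y\in Y\cap S}(\sigma(y)-1)e_y+KL$$

equals $f$ on $Y\cap H$, and fits the rest of $Y$ when $K$ is large. Since $q>k$, Lemma 1(b) turns it into a Naive Bayes classifier. $\square$

## 4. Local-to-Global Bounds on General Bayesian Networks

We now ask when local fitting in one model forces representation in another. We first show that local pairwise fitting forces no saving at all. We then reduce the general question to that case, and apply the answer to networks of order $m$.

### 4.1 Pairwise Scores

In this subsection there are $N\ge2$ attributes $u_1,\dots,u_N$. A $\Delta_{N-1}$-score is a sum of terms, each of which ignores some attribute. We begin with an explicit example, based on rectification of small sets of residues (Bilu et al., 1998).

**Lemma 4** *Let $M>N^{kN}$ be prime. On $\mathbb Z_M^N$, let $h(u)=1$ if $\sum_ju_j=0$, and $h(u)=-1$ otherwise. Then $h$ is $k$-locally $\Delta_2$, but no $\Delta_{N-1}$-score represents it.*

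**Proof:** Any $k$ examples involve at most $kN$ residues $a$. Divide $[0,M)$ into $N$ equal half-open intervals. By the pigeonhole principle, there are two multipliers in $\mathbb Z_M$ whose products with $a$ fall in the same interval, for every such $a$. Their difference $\lambda\ne0$ satisfies $\lambda a\equiv\tau(a)\pmod M$ for integers $\tau(a)$ with $|\tau(a)|<M/N$.

On the given examples, $|\sum_j\tau(u_j)|<M$. This sum is therefore zero exactly when $h(u)=1$. So the pairwise score $1/2-(\sum_j\tau(u_j))^2$ fits them, with $\tau$ extended arbitrarily to other residues.

The uniform distributions on $\{\sum_ju_j=0\}$ and $\{\sum_ju_j=1\}$ have the same marginal on any $N-1$ attributes. A $\Delta_{N-1}$-score has the same mean under both, so it cannot represent $h$. $\square$

Lemma 4 suffices for all our lower bounds on $O_b$. To obtain $\varepsilon$-hardness as well, we use the following theorem.

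**Covering Theorem** (Otto, 2012) *For every finite hypergraph $\mathcal H$ and positive integer $\ell$, there are a finite hypergraph $\hat{\mathcal H}$ and a vertex map $\pi:\hat{\mathcal H}\to\mathcal H$ with these properties.*

1. *Each hyperedge of $\hat{\mathcal H}$ is mapped bijectively onto a hyperedge of $\mathcal H$, and every hyperedge of $\mathcal H$ is such an image.*
2. *For all hyperedges $\hat e$ of $\hat{\mathcal H}$ and $e'$ of $\mathcal H$, some hyperedge $\hat e'$ satisfies $\pi(\hat e')=e'$ and $\pi(\hat e\cap\hat e')=\pi(\hat e)\cap e'$.*
3. *Call distinct vertices of $\hat{\mathcal H}$ adjacent if they share a hyperedge. Every clique of size at most $\ell$ lies in a hyperedge, and every cycle of length between $4$ and $\ell$ has a chord.*

**Lemma 5** *For all $N\ge2$, $k\ge1$ and $0<\varepsilon<1/2$, some nominal function on $N$ attributes is $k$-locally $\Delta_2$ and $\varepsilon$-hard for $\Delta_{N-1}$.*

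**Proof:** Let $Q=\lceil N\varepsilon^{-4}\rceil$. Let $\mathcal H$ have $N$ parts of $Q$ vertices each, and let its hyperedges be all sets with one vertex in each part. Apply the Covering Theorem with $\ell=kN$, and let $W_j$ be the preimage of part $j$. The hyperedges of the cover form a nonempty set $S\subseteq W_1\times\dots\times W_N$.

By property 2, each $u\in S$ agrees outside coordinate $j$ with at least $Q$ members of $S$, including itself. So the functions on $S$ that ignore $u_j$ form a space of dimension at most $|S|/Q$. The $\Delta_{N-1}$-scores on $S$ thus have dimension at most $N|S|/Q$. Take $\sigma$ from Lemma 3, and set $h=\sigma$ on $S$ and $h=-1$ elsewhere. Then $h$ is $\varepsilon$-hard.

Let $|Y|\le k$. The vertices occurring in $Y\cap S$ induce a chordal graph, by property 3. They can therefore be ordered so that the later neighbours of each vertex form a clique (Fulkerson & Gross, 1965). The graph is $N$-partite, so each vertex has at most $N-1$ later neighbours. Hence every member of $Y\cap S$ consists of its first vertex and all the later neighbours of that vertex. In particular, distinct members have distinct first vertices.

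Start with all vertex weights $w$ equal to zero. Treat the members $u$ of $Y\cap S$ in decreasing order of their first vertices. For each, adjust the weight of its first vertex to make $\sum_jw(u_j)=\sigma(u)$. This does not affect the members already treated.

By property 3, every tuple outside $S$ has two nonadjacent coordinates. For large $K$, the pairwise score

$$\sum_jw(u_j)-K\sum_{j<l}\mathbf 1[u_j\text{ and }u_l\text{ are not adjacent}]$$

therefore fits $h$ on $Y$. $\square$

### 4.2 Arbitrary Pairs of Models

The next theorem shows that Lemma 2 accounts for every implication from local fitting to global representation that holds for all domain sizes.

**Theorem 2** *Let $\Gamma$ and $\Delta$ be models on $[n]$.*

*(a) Suppose there are $U,V\in\Delta$, possibly equal, such that each member of $\Gamma$ is contained in $U$ or in $V$. Then every $4$-locally $\Gamma$ function is represented by a $\Delta$-score.*

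*(b) Otherwise, for every $k\ge1$ and $0<\varepsilon<1/2$, some nominal function is $k$-locally $\Gamma$ and $\varepsilon$-hard for $\Delta$.*

In (b) we distribute the variables of Lemma 5 among the attributes, as in replicated secret sharing (Ito et al., 1987). When no two members of $\Delta$ cover $[n]$, some attribute then holds any given pair of variables. This fact is known from secure multiplication (Cramer et al., 2000).

**Proof:** (a) The complements of $U$ and $V$ are separated in $\Gamma$. Apply Lemma 2.

(b) Write $\Delta=\{U_1,\dots,U_N\}$ and $I_j=[n]\setminus U_j$. Since the hypothesis of (a) fails, each $I_j$ is nonempty, and so $N\ge2$. Moreover,

$$\text{for all }j,l,\text{ some member of }\Gamma\text{ meets both }I_j\text{ and }I_l. \tag{2}$$

Take $h$ on $W_1\times\dots\times W_N$ from Lemma 5, and identify each $W_j$ with a set of integers.

*The function.* A value of attribute $i$ is a tuple $x_i=(x_{ij})_{j:\,i\in I_j}$ with $x_{ij}\in W_j$. Thus every attribute in $I_j$ holds its own copy of variable $j$. Call $x$ *consistent* if, for each $j$, all these copies have a common value $u_j$. Consistent examples correspond bijectively to tuples $u$.

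Choose $i_j\in I_j$ for each $j$, and real numbers $\theta_{ij}$ that are linearly independent over the rationals. The additive score

$$L(x)=\sum_j\sum_{i\in I_j}\theta_{ij}\,(x_{ij}-x_{i_jj})$$

vanishes exactly on consistent examples. Define

$$f(x)=\begin{cases}h(u)&\text{if }x\text{ is consistent, with values }u,\\ \operatorname{sign}L(x)&\text{otherwise.}\end{cases}$$

*Hardness.* No attribute in $U_j$ holds a copy of variable $j$. On consistent examples, a $\Delta$-score is therefore a $\Delta_{N-1}$-score in $u$. So $f$ is $\varepsilon$-hard for $\Delta$.

*Local fitting.* Let $|Y|\le k$. Some score $\sum_{j<l}t_{jl}(u_j,u_l)$ fits $h$ on the tuples that correspond to the consistent members of $Y$. For each $j<l$, use (2) to choose $i\in I_j$ and $i'\in I_l$, possibly equal, in a common member of $\Gamma$. Replace $t_{jl}(u_j,u_l)$ by $t_{jl}(x_{ij},x_{i'l})$. The result is a $\Gamma$-score $s$ that fits the consistent members of $Y$. For large $K$, the $\Gamma$-score $s+KL$ fits all of $Y$. $\square$

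Using Lemma 4 in place of Lemma 5 gives an explicit $k$-locally $\Gamma$ function that no $\Delta$-score represents.

**Corollary 1** *For a model $\Gamma$, the following are equivalent: (i) for some $k$, every $k$-locally $\Gamma$ nominal function is represented by a $\Gamma$-score; (ii) $\Gamma$ has at most two inclusion-maximal members.*

**Proof:** Take $\Delta=\Gamma$ in Theorem 2. $\square$

### 4.3 Networks of Order $m$

**Definition 6** *For a DAG $D$ on $[n]$, let $\beta(D)$ be the largest $b\ge0$ such that two sets of size $b$ are separated in $\Gamma(D)$. Let $\beta(n,m)$ be the minimum of $\beta(D)$ over DAGs with families of size at most $m$.*

We first estimate this number.

**Lemma 6** *There is an absolute constant $c_0$ such that, for $1\le m\le n$,*

$$\Big\lfloor\frac n{m+1}\Big\rfloor\le\beta(n,m)\le\min\Big\{\Big\lfloor\frac{n-m+1}2\Big\rfloor,\ \frac{c_0n}m\Big\}.$$

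**Proof:** For the lower bound, let $I$ be the last $b=\lfloor n/(m+1)\rfloor$ nodes in a topological order. Only their own families meet $I$. These families cover at most $bm$ nodes, and the remaining $n-bm\ge b$ nodes are separated from $I$.

For the first upper bound, make the first $m-1$ nodes parents of all the others. Two nonempty separated sets must then be disjoint subsets of the other $n-m+1$ nodes.

For the second upper bound, we may assume that $m$ exceeds a suitable absolute constant, by enlarging $c_0$. Put

$$a=\lceil16n/m\rceil\le17n/m,\qquad\kappa=\lceil\log_2m\rceil,\qquad\lambda=\lceil\sqrt m\,\rceil,\qquad\gamma=m^{-1/3}.$$

Split $[n]$ into consecutive groups $P,T,Z$ with $|T|=2\kappa a$ and $|Z|=a$. This is possible for large $m$. Each node of $P$ picks $4\kappa$ children in $T$ and $4$ in $Z$. Each node of $T$ picks $\lambda\ge4$ children in $Z$. All picks are uniform and independent, with repetition allowed. A pick is *crowded* if at least $m-1$ other picks land on the same node. We claim that the following hold together with positive probability.

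1. Every $a$-subset of $P$ has more than $|T|/2$ children in $T$.
2. Every $a$-subset of $P\cup T$ has more than $\gamma a$ children in $Z$.
3. Every $a$-subset of $T$ has more than $(1-\gamma)a$ children in $Z$.
4. Fewer than $a$ picks are crowded.

There are at most $(en/a)^a\le m^a$ sets of size $a$. Take a union bound over these and over the subsets of $T$ or $Z$. The first three properties fail with probabilities at most

$$m^a2^{2\kappa a}2^{-4\kappa a}\le m^{-a},$$

$$m^a2^a\gamma^{4a}=(2m^{-1/3})^a,$$

$$m^a2^a(1-\gamma)^{\lambda a}\le\big(2me^{-m^{1/6}}\big)^a .$$

The expected number of picks landing on a node is at most $2n/a\le m/8$ in $T$, and at most $4n/a+2\kappa\lambda\le m/3$ in $Z$. Condition on where one pick lands, and let $\xi$ count the other picks landing there. Independence gives $\mathbb E\,2^\xi\le e^{m/3}$. The pick is therefore crowded with probability at most $2^{1-m}e^{m/3}\le2e^{-m/3}$. There are at most $nm$ picks, so by Markov's inequality property 4 fails with probability at most $m^2e^{-m/3}/8$. For large $m$, each of the four bounds is below $1/4$, which proves the claim.

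Fix such an outcome and delete the crowded picks. The resulting DAG $D$ has families of size at most $m$. Let $E$ be the set of nodes that lost a pick, so $|E|<a$.

Consider any two sets of size $4a$. Each has at least $2a$ nodes outside $Z\cup E$. If one set has $a$ such nodes in $T$, properties 2 and 3 give the two sets a common child in $Z$. Otherwise both have $a$ such nodes in $P$, and property 1 gives a common child in $T$. In either case, the family of that child meets both sets. Hence $\beta(D)<4a\le68n/m$. $\square$

The case of TAN is a question about bisecting trees. We include the standard arguments.

**Lemma 7** $\beta(n,2)=n/2-\Theta(\log n)$.

**Proof:** A DAG with families of size at most two is a forest. Two sets are separated when they are disjoint and no edge joins them.

Start with $I=J=\emptyset$. Move whole components of the unassigned forest into $I$ or $J$ as long as both sizes stay at most $n/2$. At most one component remains, since two remaining components would together have more than $(n/2-|I|)+(n/2-|J|)$ nodes. Delete a centroid of the remaining component, leaving pieces of at most half its size, and continue. At most $\log_2n+1$ nodes are deleted in all. So $I$ and $J$ end up separated, each with at least $n/2-\log_2n-1$ nodes.

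For the other direction, build a tree recursively, dividing the nodes below each root as equally as possible among three subtrees. By induction, a subtree rooted at depth $h$ has size within $3/2$ of $n/3^h$.

Let $I,J$ be separated sets of size $b$, and put $t=n-2b$. Then $t\ge1$, since the tree is connected. At most $4t$ edges leave $I$. The indicator of $I$ is a signed sum of subtree indicators, with one for each such edge and possibly one for the whole tree. So there is a sum $y$ of at most $4t+1$ terms $\pm3^{-h}$ with $|y-b/n|\le6t/n$. Consequently $|y-1/2|\le7t/n$.

Write $\|\cdot\|$ for distance to the nearest integer. For every integer $j\ge0$ with $3^j\le n/(28t)$, we have $\|3^jy\|\ge1/4$. On the other hand, $\sum_{j\ge0}\|3^{j-h}\|\le1/2$ for each $h$. Thus

$$\frac14\log_3\frac n{28t}\le\sum_{j\ge0}\|3^jy\|\le\frac{4t+1}2,$$

which gives $t=\Omega(\log n)$. $\square$

We can now prove the main theorem.

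**Theorem 3** *Let $n\ge3$, $1\le m\le n$ and $k\ge4\cdot3^n$. Among nominal functions on $n$ attributes, with arbitrary finite domains, that are $k$-locally of order $m$,*

$$\max_fO_b(f)=n-\beta(n,m).$$

*This value is $\lceil n/2\rceil$ for $m=1$, is $n/2+\Theta(\log n)$ for $m=2$, and is $n-\Theta(n/m)$ uniformly for $1\le m<n$.*

*Moreover, for every $0<\varepsilon<1/2$, the maximum is attained by a function that is $\varepsilon$-hard for $\Delta_{n-\beta(n,m)-1}$, and whose local fits can all be taken to be ANBs on one fixed graph.*

**Proof:** Write $b=\beta(n,m)$, and let $f$ be $k$-locally of order $m$. Suppose that $f$ contained an $(I,J)$-XOR for every pair of disjoint sets of size $b$. Choose one XOR for each pair. Together they involve at most $4\cdot3^n$ examples. By Lemma 1(a), a single $\Gamma(D)$-score fits them all, for some $D$ with families of size at most $m$. But $\Gamma(D)$ has two separated sets of size $b$, contradicting Lemma 2(a). So some pair has no XOR, and Lemma 2(b) gives $O_b(f)\le n-b$.

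For the lower bound, choose $D$ with families of size at most $m$ and $\beta(D)=b$. Put $r=n-b-1$, which is positive since $b\le\lfloor n/2\rfloor$ and $n\ge3$. The complements of members of $\Delta_r$ have size $b+1$, so no two of them are separated in $\Gamma(D)$. Theorem 2(b) gives a function that is $k$-locally $\Gamma(D)$ and $\varepsilon$-hard for $\Delta_r$.

Replace each domain $X_i$ by $X_i\times[k+1]$, and let the function ignore the new components. Local scores pull back to the larger domains. Hardness persists on the examples whose new components all equal $1$. Any $k$ examples now leave a value of each attribute unused, so by Lemma 1(b) an ANB with attribute graph $D$ fits them. This ANB has order at most $m$, while hardness gives $O_b(f)>r$.

The stated values follow from Lemmas 6 and 7. $\square$

**Corollary 2** *Let $n\ge3$ and $1\le m\le n$. There is a $k$ such that every nominal function on $n$ attributes that is $k$-locally of order $m$ has $O_b(f)\le m$ if and only if $m\ge n-1$.*

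**Proof:** By Lemma 6, $\beta(n,m)=n-m$ when $m\ge n-1$, and $\beta(n,m)<n-m$ when $m\le n-2$. Apply Theorem 3, noting that if some $k$ works then so does every larger one. $\square$

## 5. Conclusion

We determined the strongest converse to the XOR bound that obstructions of bounded size can give over arbitrary finite domains. Excluding all obstructions to $m$ parents, up to any sufficiently large size, guarantees a network with $n-\beta(n,m)$ parents per node, which is $n-\Theta(n/m)$ for $m<n$. With fewer parents, no fixed advantage over random guessing is guaranteed for all distributions. The guarantee itself comes from the absence of four-point XORs between two groups of attributes, and larger patterns add nothing to it.

Our domains grow with $k$, as they must when $n$ is fixed. For Naive Bayes we showed that polynomial growth suffices. The accuracy bounds concern the uniform distribution on a constructed set of examples. We have not determined the corresponding worst case for binary attributes, or the constant in $\beta(n,m)=\Theta(n/m)$ for $m\ge3$.
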